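# Resolution Lower Bounds for Plan Width in Answer Set Planning with Sensing Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional planner ASCP of Tu, Son and Baral searches for a plan tree on a grid of height $h$ and width $w$. We ask how hard it is to establish that the grid is too narrow. Fix $0<\varepsilon<1$, take any planning instance that has a plan of height at most $h$, and let $W$ be the least width of such a plan. We prove that if $w$ is sufficiently large and $W^\varepsilon\le w<W$, then every resolution refutation of the planner's logic program has at least $2^{w^{1-\varepsilon}}$ clauses. Loop formulas and local auxiliary variables are allowed. Sending each new branch to the first free column still leaves exponentially hard instances. We then give five additional rules that preserve all plans and yield refutations of size linear in the number of reachable approximate states and polynomial in the program size.

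## 1 Introduction

An answer set planner needs a bound on the size of the plan, and it learns that the bound is too small by refuting a logic program. With sensing actions, plans are trees and there are two bounds. Tu et al. (2007) translate an instance $\mathcal P$ into a program $\pi_{h,w}(\mathcal P)$ whose answer sets draw a plan on a grid with $h$ time steps and $w$ columns. A variant of this encoding is presented in the survey of Son et al. (2023). Certifying that a plan has minimum or nearly minimum width requires refuting the program for a smaller $w$. The cost of doing so does not seem to have been studied.

**Example 1.** A technician must open $m$ valves whose positions are unknown. She can look at any valve, and she can open a valve that she knows to be shut. Every branch of a plan looks at every valve, so the least width is $2^m$. Dynamic programming over her $3^m$ states of knowledge confirms this.

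Now run the planner with $h=2m$ and only $w=\lceil 2^{m/10}\rceil$ columns. Our main theorem shows that, for large $m$, a resolution-based solver needs $2^{w^{0.9}}$ steps to report failure. This is doubly exponential in $m$. □

Nothing in this example depends on the valves. The same lower bound holds for *every* instance that has a plan of height at most $h$, at every sufficiently large width between $W^\varepsilon$ and the optimum $W$. It is therefore a property of the encoding, and we show how to change the encoding to remove it.

Lower bounds for planning as satisfiability have been proved for particular families of instances, for example by Hoffmann et al. (2007). A bound that holds for all instances is closer in spirit to that of Garlík (2019), who built on Atserias and Müller (2020). His formulas ask for a resolution proof of an arbitrary unsatisfiable formula.

Technically, the closest work concerns the pigeonhole principle (Haken 1985). A single sensing action with $W$ outcomes asks for an injection of $W$ pigeons into $w$ holes. Raz (2004) showed that this remains hard when $W$ is much larger than $w$. Razborov (2003) proved the bound $\exp(\Omega(w/\log^2W))$ for the functional version, which is sharper than ours in that special case.

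In a general plan, however, the pigeonhole problems are nested. A branch starts wherever its parent was put, so one atom can describe the positions of two pigeons, and these theorems do not apply directly. Our proof handles arbitrary nesting. It borrows the following ideas:

- the adversary view of resolution (Pudlák 2000);
- restriction to a sparse random graph (Ben-Sasson and Wigderson 2001);
- heavy pigeons (Raz 2004; Razborov 2003);
- closure arguments (Alekhnovich and Razborov 2003; de Rezende et al. 2020).

The new ingredients are a reduction of any plan to bounded depth and a moment inequality that controls heavy pigeons at all depths together.

Section 2 recalls the program and defines refutations. Section 3 states the lower bounds, Section 4 gives the modified encoding, and Section 5 concludes. The proofs are in Appendices A–C.

## 2 The Program $\pi$ and Its Refutations

### 2.1 Plan Trees

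An instance $\mathcal P$ consists of initial literals, a nonempty set $G$ of goal literals, and propositions of four kinds:

- executability conditions $\mathbf{executable}(a,\psi)$;
- dynamic laws $\mathbf{causes}(a,l,\phi)$;
- static laws $\mathbf{if}(l,\chi)$, with $\chi\ne\emptyset$;
- sensing laws $\mathbf{determines}(a,\theta)$, with $|\theta|\ge2$.

Here $\psi,\phi,\chi,\theta$ are sets of literals, and those in $\theta$ are mutually exclusive and exhaustive. A sensing action has one sensing law and no dynamic laws. We write $n$ for the length of $\mathcal P$, $Cl$ for closure under the static laws, and $\delta_1$ for the closure of the initial literals.

Let $\sigma$ be a closed set of literals. It is *terminal* if it is inconsistent or contains $G$. An action is *applicable* in $\sigma$ if one of its executability conditions is contained in $\sigma$ and none of its sensed literals is in $\sigma$.

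Under the 0-approximation, a sensing action has the successors $Cl(\sigma\cup\{g\})$ for $g\in\theta$. Any other action has the single successor
$$Cl\big(e\cup(\sigma\setminus\neg pc)\big).$$
Here $e$ is the closure of the effects whose conditions are contained in $\sigma$. The set $pc$ is the least set containing each $l\notin\sigma$ that has either a dynamic law for the action with $\neg\phi\cap\sigma=\emptyset$, or a static law with $\chi\cap pc\neq\emptyset$ and $\neg\chi\cap e=\emptyset$.

**Definition 1 (Plan Tree).** A plan tree for height $h$ has nodes labeled $(\sigma,t)$ and root $(\delta_1,1)$. A node is a leaf exactly when $\sigma$ is terminal. Every other node has $t\le h$, carries an applicable action, and has one child $(\sigma',t+1)$ for each outcome of that action.

Plan trees are the reduced solutions of Tu et al. (2007). Let $W=W_h(\mathcal P)$ be the least number of leaves of a plan tree, or $\infty$ if there is none. Let $R$ be the number of sets reachable from $\delta_1$ by at most $h$ applicable actions. In Example 1, $W=2^m$ and $R\le3^m$.

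### 2.2 The Program

Below, $1\le t\le h$ and $1\le p\le p'\le w$. The rules defining $goal$ and the static rule for $holds$ are also present for $t=h+1$. A set in an argument abbreviates one body literal for each of its members.

```
(1) holds(l,1,1)  (l initial)            used(1,1)
(2) poss(a,t,p)    ← holds(ψ,t,p)
    goal(t,p)      ← holds(G,t,p)
    goal(t,p)      ← holds(l,t,p), holds(¬l,t,p)
(3) e(l,t,p)       ← occ(a,t,p), holds(φ,t,p)
    e(l,t,p)       ← e(χ,t,p)
    pc(l,t,p)      ← occ(a,t,p), not holds(l,t,p), not holds(¬φ,t,p)
    pc(l,t,p)      ← pc(l',t,p), not holds(l,t,p), not e(¬χ,t,p)   (l'∈χ)
(4) holds(l,t,p)   ← holds(χ,t,p)
    holds(l,t+1,p) ← e(l,t,p)
    holds(l,t+1,p) ← holds(l,t,p), not pc(¬l,t,p)
    used(t+1,p)    ← used(t,p)
(5) 1{occ(a,t,p) : a an action}1 ← used(t,p), not goal(t,p)
(6) 1{br(g,t,p,p') : p ≤ p'}1    ← occ(a,t,p)              (a senses g)
(7) holds(g,t+1,p') ← br(g,t,p,p')
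    holds(l,t+1,p') ← br(g,t,p,p'), holds(l,t,p)           (p < p')
    used(t+1,p')    ← br(g,t,p,p')                         (p < p')
```

The program $\pi=\pi_{h,w}(\mathcal P)$ also has constraints forbidding:

- an inapplicable action;
- a sensing action none of whose branches stays in its column;
- $br(g,t,p,p')$ together with $used(t,p')$, for $p<p'$;
- two simultaneous branches with the same target, if they have the same source or both come from the left;
- $used(h+1,p)$ without $goal(h+1,p)$.

Let $\pi^-$ be $\pi$ without the lower bound in (6). An answer set of $\pi^-$ may omit branches.

### 2.3 Refutations

Each atom belongs to the *cell* $(t,p)$ given by its time and its first column. Introduce a variable for the body of each rule in (1)–(7). The *basic clauses* are the following.

- The definitions of the body variables, and the implications from bodies to ordinary heads.
- The constraints, written as clauses.
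- For each choice rule, an at-least-one clause and pairwise exclusion clauses, conditional on its body.
- For each set $Q$ of atoms of one cell and each atom in $Q$, a *loop clause*. It says that the atom implies the body of some rule that has a head atom in $Q$ and no positive body atom in $Q$.

All positive loops of $\pi$ lie within cells, so these clauses capture its completion and loop formulas. A *basic refutation* is a resolution derivation of the empty clause from them. Its size is its number of clauses. Resolution over such clauses is the standard account of backtracking and clause-learning answer set solvers (Gebser and Schaub 2006; Gebser et al. 2012).

Our main lower bound holds for a stronger system. A *pointer* is a triple $(g,t,p)$, and its atoms are $br(g,t,p,\cdot)$. The *column atoms* of $p$ are the atoms other than $br$ in the cells $(\cdot,p)$.

A *local variable* comes with one column $p$ and at most one pointer $(g,t,p)$. It abbreviates any Boolean function of the column atoms of $p$ and the atoms of that pointer. Atoms and body variables are local, and have a pointer exactly when they mention $br$. Auxiliary variables that encode the cardinality bounds of one rule (5) or (6) are also local.

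**Definition 2 (Local Refutation).** A local refutation is a resolution refutation over local variables from axioms of two kinds:

- **(a)** any clause over atoms and body variables that holds in all answer sets of $\pi^-$;
- **(b)** any clause whose variables involve one column and at most one pointer, and that holds in all answer sets of $\pi^-$ satisfying (6) for that pointer.

The at-least-one clauses of (6) are of kind (b), and all other basic clauses are of kind (a). Thus every basic refutation is local.

## 3 Properties of $\pi$

### 3.1 The Cost of Refuting a Width

We begin with an upper bound.

**Proposition 1.** *The program $\pi_{h,w}(\mathcal P)$ has an answer set if $w\ge W$. Otherwise it has a basic refutation of size $(Rnhw)^{O(w)}$.*

*Proof.* See Appendix A.

This refutation enumerates the possible rows of the grid. Our main result says that little can be saved.

**Theorem 1.** *For every $0<\varepsilon<1$ there is a $w_0$ with the following property. Let $\mathcal P$ be any instance and $h$ any height for which $W=W_h(\mathcal P)$ is finite. If $w\ge w_0$ and $W^\varepsilon\le w<W$, then every local refutation of $\pi_{h,w}(\mathcal P)$ has size at least $2^{w^{1-\varepsilon}}$.*

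*Proof.* See Appendix B.

The threshold $w_0$ depends only on $\varepsilon$. When $R$, $n$ and $h$ are polynomial in $w$, Proposition 1 gives size $2^{O(w\log w)}$. Hence $1-\varepsilon$ cannot be replaced by a constant above $1$.

### 3.2 Assigning the First Free Column

One plan can be drawn on the grid in many ways, so it is natural to blame symmetry. Let $\pi^{\rm ff}$ extend $\pi$ by constraints with the following effects.

- The used columns at each time form an initial segment: $\leftarrow used(t,p+1),\ not\ used(t,p)$.
- The first outcome of a sensing action stays in its column.
- Any two branches that open columns at the same time are ordered by source column, and then by sensed literal.

Each plan now has only one drawing, but this does not suffice.

**Proposition 2.** *There are instances $\mathcal P_m$ with $m+3$ fluents, $R=3m+1$ and $W=2m$ such that every basic refutation of $\pi^{\rm ff}_{m,2m-1}(\mathcal P_m)$ has size $2^{\Omega(m)}$.*

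*Proof.* See Appendix C.

## 4 An Encoding with Short Refutations

The solver needs to be able to say that one subplan does not fit in the space reserved for it. We therefore reserve an interval of columns for each subplan. Depth-first representations of plan trees have been used before, for instance in the translation of Palacios et al. (2014). Our purpose here is to shorten refutations.

Order the outcomes of each sensing action as $g_1,g_2,\dots$. For $0\le B\le w$, the atom $lim(t,p,B)$ says that the subplan at $(t,p)$ uses no column beyond $B$. Let $\pi^+$ extend $\pi$ by the following rules, where the last also applies to $t=h+1$.

```
lim(1,1,w)
lim(t+1,p,B)      ← lim(t,p,B)
lim(t+1,p',B)     ← lim(t,p,B), br(g,t,p,p')
lim(t+1,p',p''-1) ← occ(a,t,p), br(g_j,t,p,p'), br(g_{j+1},t,p,p'')
                  ← lim(t,p,B)                                  (B < p)
```

This adds $O(nhw^3)$ ground rules. Basic clauses are defined as before.

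**Theorem 2.** *For all $\mathcal P$, $h$ and $w$:*

1. *Every answer set of $\pi^+$ restricts to an answer set of $\pi$, and every plan tree with at most $w$ leaves is represented by an answer set of $\pi^+$.*
2. *If $w<W$, then $\pi^+$ has a basic refutation of size $R\cdot(nhw)^{O(1)}$.*

*Proof.* See Appendix C.

Together with Section 3.1, this gives the following separation.

**Corollary 1.** *Consider any family of instances in which $W$ is finite and tends to infinity, while $R,n,h\le W^{O(1)}$. At $w=W-1$, the shortest basic refutation of $\pi$ has size $2^{W^{1\pm o(1)}}$, and that of $\pi^+$ has size $W^{O(1)}$.*

For the valves of Example 1, $\pi^+$ has refutations of size $2^{O(m)}$ at every insufficient width.

## 5 Conclusion and Future Work

For the grid encoding, resolution needs exponential size to establish even that the least width exceeds $W^\varepsilon$, on every solvable instance with $W$ large. Reserving intervals of columns lets it follow dynamic programming over approximate states instead.

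These are asymptotic results about calls that have no answer set. They do not bound the time to find a plan, and Theorem 2 does not guarantee that a solver's heuristics find the short refutation. An experimental comparison remains to be done. It is also open what happens for $w=W^{o(1)}$, and for solvers that reason with cutting planes.

## Appendix A – Proofs related to $\pi$

Choose one child of each inner node of a plan tree. The chosen edges divide the tree into paths, one for each leaf, which we call *lanes*. The parent of a lane is the lane from which it branches.

A *layout* assigns distinct columns to a set of lanes that contains the root lane and is closed under parents. The root lane gets column 1, and every other lane lies to the right of its parent.

**Lemma 1.** *Every layout determines an answer set of $\pi^-$ in which the column atoms of $p$ depend only on the lane, if any, in $p$. Its $br$ atoms describe the sensing edges with both ends in the layout. If all lanes are laid out, it is an answer set of $\pi$.*

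*Proof.* Fix these $br$ atoms and the $occ$ atoms of the lanes. The ordinary rules are then stratified, first by time and then in the order $holds$, $e$, $pc$.

By induction on time, a column has no $used$ or $holds$ atoms before its lane begins. It then holds the successive labels of the lane, and repeats the terminal label until time $h+1$. This is because (3) and (4) compute the non-sensing successor, while (4) and (7) compute the sensing successors.

Each chosen atom is supported by (5) or (6), and these rules lie on no positive loop. Each used nonterminal cell has exactly one action. The constraints hold because each column contains at most one lane, each sensing node continues its lane, and each lane ends in a terminal set. Only the lower bound in (6) can fail, and only for an omitted lane. □

Write $[\sigma,t,p]$ for the assumptions that $used(t,p)$ is true and that $holds(l,t,p)$ is true exactly for $l\in\sigma$. *Propagation* means unit propagation on the basic clauses and any clauses already derived.

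**Lemma 2.** *Unless it reaches a conflict, propagation derives $[\delta_1,1,1]$. From $[\sigma,t,p]$ it determines $poss$ and $goal$ in that cell and, for $t\le h$, derives:*

- *$[\sigma,t+1,p]$, if $\sigma$ is terminal;*
- *$[\sigma',t+1,p]$, given a non-sensing action with successor $\sigma'$;*
- *$[Cl(\sigma\cup\{g\}),t+1,p']$, given a sensing action and $br(g,t,p,p')$.*

*Proof.* Suppose some atoms of a cell occur only positively in their own rules, and all other literals of those rules are assigned. Then propagation computes their least model. It derives the true atoms from the rules, and falsifies the others by their loop clauses.

If $used(t,p')$ is false, propagation makes the earlier $used$ atoms of $p'$ false, together with all earlier branches entering $p'$ from the left. The actions and outgoing branches of $p'$ up to time $t$ lose their support. The preceding observation then falsifies its $holds$, $e$ and $pc$ atoms up to time $t$. This applies to the target of any branch that moves right.

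In each case of the lemma, the constraints, exclusions and lack of support falsify all competing actions and branches. Now apply the observation to $e$, then $pc$, then $holds$. It applies directly to $poss$, $goal$ and the initial cell. □

If propagation from some assumptions reaches a conflict, resolution derives a clause forbidding them, using at most one step per variable. We then say that the assumptions are *excluded*.

### Proof of Proposition 1

If $w\ge W$, take a plan tree with $W$ leaves. Let lanes follow first children, number the leaves from left to right, and apply Lemma 1.

Now let $w<W$. A *row* assigns all $used$ and $holds$ atoms at one time. Given a row, branch on the actions in its used nonterminal cells, and then on their pointers, one at a time. Any $w+1$ pointers produce a conflict, so there are at most $n^ww^{w+1}$ cases. By Lemma 2 and its proof, each case gives a conflict or determines the next row.

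Starting from the initial row, at most $(R+1)^w$ rows arise at each time. Each one at time $h+1$ violates the goal constraint, since otherwise it would complete a plan tree with at most $w$ leaves. Exclude the rows in decreasing order of time. □

## Appendix B – Proofs related to the Lower Bound

We walk backwards through a supposed short refutation, maintaining a small layout that falsifies the current clause. Lemma 3 bounds the number of branches that a clause forces into the layout. Lemmas 4 and 5 ensure that there is room for them.

### Parameters and pieces

Set $\gamma=\varepsilon/8$, $r=\lceil1/(\varepsilon\gamma)\rceil$, $s=\lceil6/(\varepsilon\gamma)\rceil$ and $c=3s$. Starting from $\gamma_1=\gamma$, define for $1\le\ell\le r$
$$d_\ell=c+\lceil 9c/(\varepsilon\gamma_\ell)\rceil,\qquad \gamma_{\ell+1}=\frac{\gamma_\ell}{3(d_\ell+c+1)}.$$
Let $D=d_1\cdots d_r$. All these numbers depend only on $\varepsilon$. Also set
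$$V=w^{1/\varepsilon},\quad b=\lceil w^\gamma\rceil,\quad q=\lceil w^{1-3\gamma}\rceil,\quad k=\lceil w^{1-8\gamma}\rceil,\quad k'=\lceil w^{1-5\gamma}\rceil.$$
We have $W\le V$. Throughout, $w$ is large in terms of $\varepsilon$. In particular, $Dk'/q\le w^{-\gamma}$, and so
$$(Dk'/q)^{s/2}\le V^{-3}.\tag{8}$$

Take a plan tree with $W$ leaves, and let each lane follow a child with the most leaves. The *weight* of a lane is the number of leaves below its first node. A lane has at most half the weight of its parent.

The *piece* with top lane $y$ consists of $y$ and its descendant lanes of weight greater than $1/b$ times that of $y$. It spans at most $b$ generations, with at most $b$ lanes in each. Start with the root lane, and let each lane just outside a piece be the top of a child piece.

This gives a tree of at most $V$ pieces, each with at most $b^2$ lanes. Its levels lie in $0,\dots,r$, because the weight falls by a factor of at least $b$ at each level.

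A *block* consists of $b^2$ consecutive columns. Reserve the first block for the root piece. After it put $r$ consecutive *layers* of $2q$ blocks each, which fit for large $w$. Treat any remaining columns as one additional block that is never used. Fix an arrangement of each piece within a block, with parents to the left of children.

A *placement* $\rho$ puts a parent-closed set of pieces, including the root, in distinct blocks. A piece of level $\ell\ge1$ goes in layer $\ell$. Lemma 1 gives an answer set $M(\rho)$ of $\pi^-$. The pointer from a placed piece to the top lane of a child piece is the *link* of that child.

The *home* of a local variable is the block containing its column. Its value in $M(\rho)$ depends only on the occupant of its home, unless its pointer is a link. In that case the value also depends on the position of that one child. The variable is *undecided* if this child is unplaced, and *decided* in all other cases.

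We say that $\rho$ *opposes* a clause $C$ if all decided literals of $C$ are false in $M(\rho)$. This condition splits into two parts.

- Given the blocks of a piece and its parent, the piece is *admissible* for $C$ if two groups of literals are false. The first consists of those whose home is its block and whose pointer, if any, is not a link. The second consists of those whose pointer is its own link.
- A block is *demanded* by $C$ if some literal with that home is true when the block is empty.

Thus $\rho$ opposes $C$ exactly when all placed pieces are admissible and all demanded blocks are occupied.

### Random sites

Assume, for a contradiction, that some local refutation has fewer than $2^k$ clauses.

Pair the blocks of each layer, and declare a random member of each pair *open*. All other blocks except the first are *closed*. A clause demanding more than $k$ blocks besides the first demands no closed block with probability at most $2^{-k}$. We can therefore fix the open blocks so that:

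> **(P0)** Every clause of the refutation demands a closed block, or demands at most $k$ blocks besides the first.

Next we give each piece a bounded number of candidate positions. The root has one *site*, in the first block. For each site $v$ of a piece and each child $x$ of that piece, create a *slot* $(x,v)$. If $x$ has level $\ell$, this slot contains $d_\ell$ sites of $x$. Each of these sites independently receives a uniformly random open block of layer $\ell$. A piece has at most $D$ sites in all.

For a clause $C$, define the following from the leaves upward. Admissibility of a site refers to its block and that of its parent site.

- A site is *viable* if it is admissible and all its child slots are viable. A slot is viable if it has a viable site.
- A site is *safe* if it is admissible and all its child slots are light. A slot is *light* if it has more than $c$ safe sites, and *heavy* otherwise.
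- The *shadow* of a light slot is empty. The shadow of a heavy slot consists of its piece and the shadows of the child slots of its viable sites.

By induction, safe sites and light slots are viable. Let $Z(u)$ count the shadow of a slot $u$ with multiplicity. The status of $u$ and the value $Z(u)$ depend only on the block of its parent site and the blocks of the sites in or below $u$.

**Lemma 3.** *Fix $C$, a slot $u$ of level $\ell$, and the block of its parent site. For $0\le\mu\le w^{-\gamma_\ell}$,*
$$\mathbb E\big[\mathbf 1_{u\text{ viable}}\,e^{\mu Z(u)}\big]\le1+V^{-3}.$$

*Proof.* We use downward induction on $\ell$. Put $d=d_\ell$, $\mu'=w^{-\gamma_{\ell+1}}$ and $\eta=2V^{-2}$.

For a site $v$ of $u$, let $\alpha$ be the probability that $v$ is not viable. Let $Y$ be the sum of $Z$ over its child slots if $v$ is viable, and $0$ otherwise. Given the block of $v$, its child slots are independent. There are at most $V$ of them, and none if $\ell=r$. Hence
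$$\mathbb E[\mathbf 1_{v\text{ viable}}e^{\mu'Y}]\le(1+V^{-3})^V\le1+\eta.$$
With $z=\alpha+\eta$, this gives $\mathbb E[e^{\mu'Y}-1]\le z$.

A viable site that is unsafe has $Y\ge1$, and $\Pr[Y\ge1]\le z/\mu'$. Therefore
$$\mathbb E[e^{\mu'Y}]\le3,\qquad \mathbb E[\mathbf 1_{v\text{ unsafe}}e^{\mu'Y}]\le\alpha+z/\mu'+z\le3z/\mu'.$$

The $d$ sites of $u$, with everything below them, are independent and identically distributed. If $u$ is heavy, some $d-c$ of them are unsafe and $Z(u)=1+\sum_vY_v$. Summing over the choices of these $d-c$ sites gives
$$\mathbb E[\mathbf 1_{u\text{ heavy}}e^{\mu'Z(u)}]\le3\cdot6^d(z/\mu')^{d-c}.$$
The slot is not viable with probability $\alpha^d$. For $0\le\kappa\le1$, convexity gives $e^{\kappa x}-1\le\kappa e^x$. Thus
$$\mathbb E[\mathbf 1_{u\text{ viable}}e^{\kappa\mu'Z(u)}]\le1-\alpha^d+3\kappa\,6^d(z/\mu')^{d-c}.\tag{9}$$

Choose
$$\xi=\mu'V^{-3/(d-c)},\qquad \kappa=\frac{(\mu')^d\xi^c}{3\cdot12^d}.$$
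Since $d-c\ge6$ and $\mu'\ge V^{-1}$, we have $\xi\ge V^{-3/2}\ge2\eta$. There are two cases.

1. If $z\le\xi$, the last term of (9) is at most $V^{-3}$.
2. If $z>\xi$, then $z\le2\alpha$. The last term is at most $3\kappa\,6^d(\mu')^{-d}\xi^{-c}(2\alpha)^d=\alpha^d$.

In both cases (9) is at most $1+V^{-3}$. Finally,
$$\kappa\mu'=\frac{(\mu')^{d+c+1}V^{-3c/(d-c)}}{3\cdot12^d}\ge\frac{w^{-2\gamma_\ell/3}}{3\cdot12^d}\ge w^{-\gamma_\ell},$$
and the expectation is increasing in $\mu$. □

A *core* $K$ consists of the root, at most $2k$ further pieces, and their ancestors. There are at most $V^{2k}$ cores, each of size at most $3rk$.

For a site of a piece in $K$, its *boundary slots* are its child slots whose pieces lie outside $K$. Let $U_C(K)$ consist of $K$ and the shadows of the boundary slots of each such site whose boundary slots are all viable. This set is closed under parents.

It also grows with $K$. Indeed, a piece of $U_C(K)\setminus K$ is reached by a chain of heavy slots and viable sites. If it lies outside a larger core, start the chain at its first slot outside that core.

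**Lemma 4.** *The blocks of the sites can be chosen so that the following hold for all clauses $C$ of the refutation and all cores $K$.*

- **(P1)** $|U_C(K)|\le k'$.
- **(P2)** *Fewer than $sk$ sites of $K$ share a block with another site of $U_C(K)$.*
- **(P3)** *Every nonempty set $J$ of at most $k'$ pieces contains a piece with fewer than $s$ sites that share a block with another site of $J$.*

*Proof.* We show that each property fails with probability $o(1)$.

For (P1), fix $C$, $K$ and the blocks of the sites of $K$. Let a site of $K$ contribute the sum of $Z$ over its boundary slots if these are all viable, and $0$ otherwise. The contributions are independent. By Lemma 3 with $\mu=w^{-\gamma}$, each has exponential moment at most $1+(1+V^{-3})^V\le3$.

Since $|K|\le k'/2$, Markov's inequality bounds the failure probability by
$$3^{3rDk}\exp(-w^{1-6\gamma}/2).$$
There are at most $2^kV^{2k}$ pairs $(C,K)$, and $k\log w=o(w^{1-6\gamma})$. The union bound is therefore $o(1)$.

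For (P2), first reveal the blocks of all sites of pieces outside $K$. Then reveal those of $K$ one at a time, by increasing level. When level $\ell$ begins, the level-$\ell$ pieces of $U_C(K)$ are already determined, because within $K$ they depend only on sites of smaller level.

Call a step a *hit* if there are at most $k'$ of these pieces and the new block equals that of a previously revealed site of one of them. Given the past, a hit has probability at most $Dk'/q$.

Suppose (P1) holds and (P2) fails. In each block shared by sites of $U_C(K)$, at least half of the sites of $K$ are hits. So there are at least $sk/2$ hits. By (8), this has probability at most $2^{3rDk}V^{-3k}$. Summing over $(C,K)$ gives $(2^{3rD+1}/V)^k=o(1)$.

For (P3), reveal the sites of a fixed set of $j$ pieces one at a time. Failure requires at least $sj/2$ repeated blocks. By (8), the total failure probability is at most $\sum_{j\ge1}(V2^DV^{-3})^j=o(1)$. □

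Fix such a choice. By (P3) for a single piece, *no block contains more than $s$ sites of one piece*.

**Lemma 5.** *Let $C$ be a clause of the refutation and $A$ a set of at most $k$ pieces. There is a core $K\supseteq A$ such that each piece outside $K$ has fewer than $s$ sites that share a block with a site of a different piece of $U_C(K)$.*

*Proof.* Start with $A$, its ancestors and the root. While some piece violates the condition, add it and its ancestors. Since $U_C(K)$ only grows, $k$ additions would give a core violating (P2). □

### Proof of Theorem 1

From now on, placements choose sites. Each placed piece other than the root takes a site in the slot below its parent's site. A *frontier slot* is a child slot of a chosen site whose piece is unplaced.

Call $\rho$ *good* for $C$ if:

1. $\rho$ opposes $C$;
2. all frontier slots are light for $C$;
3. every unplaced piece has fewer than $s$ sites in occupied blocks.

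The root alone is good for the empty clause. Note that filling a frontier slot with a safe site in an empty block preserves conditions 1 and 2.

Suppose $\rho$ is good for $C$, and $C$ was obtained by resolving on a variable $X$ with home $\beta$. We construct a good placement for one of the premises.

*Step 1: decide $X$.* If $X$ is undecided, its pointer is the link of a frontier slot. By conditions 2 and 3, we can fill that slot with a safe site in an empty block $\beta^*$. If $X$ is already decided, do nothing and put $\beta^*=\beta$. Call the result $\rho_1$.

Let $L$ be the literal on $X$ that is false in $M(\rho_1)$, and let $C'\subseteq C\cup\{L\}$ be the premise containing it. Then $\rho_1$ opposes $C'$, so $C'$ demands no closed block. By (P0), the non-root pieces in its demanded blocks form a set $A$ of size at most $k$. Take $K$ from Lemma 5 for $C'$ and $A$, and put $U=U_{C'}(K)$.

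*Step 2: place all of $U$.* By (P1), we may apply (P3) repeatedly to the unplaced pieces of $U$. Each time, mark the shared sites of the piece it supplies, and remove that piece from consideration. The unmarked sites then lie in pairwise distinct blocks.

Also mark the sites in $\beta^*$ and in blocks occupied by $\rho$. Each of these pieces now has at most $3s=c$ marked sites. Place them, parents first, at unmarked sites that are safe for $C$. This is possible because the frontier stays light.

The resulting placement $\rho_2$ opposes $C$ and leaves $L$ decided and false. Hence it opposes $C'$.

*Step 3: check viability.* We claim that a slot that is light for $C$ is viable for $C'$, unless its parent site lies in $\beta$ and its link is the pointer of $X$. To see this, choose a safe site of the slot outside $\beta$, which exists since $c\ge s$. The literal $L$ does not affect its admissibility, and the claim applies inductively to its child slots.

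Since $X$ is decided, the exception does not occur on the frontier of $\rho_2$. Working upward, all sites of $\rho_2$ are therefore viable for $C'$.

*Step 4: discard pieces.* Keep the pieces of $K$. Whenever a kept site has a child slot that is heavy for $C'$, keep that child too. By Step 3, every piece reached in this way belongs to $U$, so it was placed in Step 2. Discard all other pieces.

The remaining pieces are admissible for $C'$, and $A\subseteq K$ still occupies the demanded blocks. The frontier is light by construction. Every unplaced piece lies outside $K$ and every placed piece lies in $U$, so Lemma 5 gives condition 3. The placement is good for $C'$.

Repeating these steps, we reach an axiom $C$ with a good placement $\rho$.

Suppose $C$ is of kind (a). An undecided variable is then a $br$ atom or a body containing one positively, so it is false in $M(\rho)$. If it occurred negatively in $C$, the unplaced child would be admissible in at most one block. Its slot would have at most $s$ safe sites, contrary to condition 2. So every literal of $C$ is false in $M(\rho)$, which is an answer set of $\pi^-$. This is a contradiction.

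Suppose $C$ is of kind (b). If its pointer is the link of an unplaced child, place that child as in Step 1. All literals of $C$ are now decided and false, and (6) holds for that pointer. This is again a contradiction.

Thus every local refutation has at least $2^k\ge2^{w^{1-\varepsilon}}$ clauses. □

## Appendix C – Proofs related to $\pi^{\rm ff}$ and $\pi^+$

### Proof of Proposition 2

Let $m$ be large. The fluents are $g_1,\dots,g_m$, $ready$, $f$ and $done$. Static laws say that exactly one $g_i$ holds, that each $g_i$ causes $ready$, and that each of $f,\neg f$ causes $done$. Nothing is known initially, and the goal is $done$.

The action $inspect$ is always executable and senses the $g_i$. The actions $wait$ and $test$ both require $ready$. The first causes $ready$, and the second senses $f$. Thus $R=3m+1$ and $W=2m$.

Let $\Omega_i$ be the set of bijections $\nu$ from $\{1,\dots,m\}\setminus\{i\}$ to the times $\{2,\dots,m\}$. Each $\nu\in\Omega_i$ gives an assignment $M_\nu$ as follows.

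- At time 1, $inspect$ sends $g_j$ to column $j$.
- Column $j\neq i$ waits until time $\nu(j)$ and then tests. The outcome $f$ stays, and $\neg f$ goes to column $m+\nu(j)-1$.
- Column $i$ waits throughout.

This assignment satisfies every basic clause except the goal constraint for column $i$.

Say that $j\le m$ *owns* its column atoms, the atoms $br(g,t,j,j)$, and the nonempty bodies made of these. For $j\ne i$, their values depend only on $\nu(j)$. Every unowned variable is constant or depends only on $\nu^{-1}(t)$ for one time $t$. A basic clause has at most two owners.

Say that $\nu\in\Omega_i$ *meets* $C$ if $M_\nu$ satisfies a literal of $C$ not owned by $i$. If $\nu$ meets two premises, it meets their resolvent. Moreover, either every $\nu$ meets $C$, or there is a set $E(C)$ of pairs $(j,t)$ such that $\nu$ meets $C$ exactly when its graph intersects $E(C)$.

We now use the argument of Beame and Pitassi (1996). Suppose a refutation has size $S$ with $20\ln S+1\le m/2$. Call $C$ *wide* if some $\nu$ fails to meet it and $|E(C)|\ge m^2/20$. Some pair belongs to at least a twentieth of the wide clauses. Restrict attention to bijections containing that pair, and delete its column and time. Repeating this removes all wide clauses while leaving $m'\ge m/2$ columns.

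Let $I(C)$ be the set of remaining $i$ for which some remaining $\nu\in\Omega_i$ fails to meet $C$. Its size is at most 2 at axioms and is $m'$ at the empty clause, and it is subadditive under resolution. So some clause has $m'/3\le|I(C)|\le2m'/3$.

Take $i\in I(C)$ with witness $\nu$, and a remaining $j\notin I(C)$. Giving $j$'s time to $i$ produces a member of $\Omega_j$, which meets $C$. Hence $(i,\nu(j))\in E(C)$. This yields at least $2m'^2/9>m^2/20$ pairs, so $C$ is wide, a contradiction. □

### Proof of Theorem 2

1. The new rules only define new atoms and add constraints, so answer sets of $\pi^+$ restrict to answer sets of $\pi$.

   Given a plan tree with at most $w$ leaves, use the left-to-right layout from Proposition 1. By induction on $t$, the atom $lim(t,p,B)$ is derived only at used cells, and only when $B$ is at least the last column of the subtree at that cell. In particular $B\ge p$, so the new constraints hold.

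2. Define $\omega(\sigma,t)=1$ for terminal $\sigma$. For other $\sigma$, put $\omega(\sigma,h+1)=\infty$ and
   $$\omega(\sigma,t)=\min_{a\text{ applicable}}\ \sum_{j}\omega(\sigma_j,t+1),$$
   where $\sigma_j$ ranges over the outcomes of $a$ and an empty minimum is $\infty$. Then $\omega(\delta_1,1)=W$.

   By downward induction on $t$, we exclude
   $$N(\sigma,t,p,B)=[\sigma,t,p]\cup\{lim(t,p,B)\}$$
   whenever $\sigma$ is reachable in $t-1$ steps and $B-p+1<\omega(\sigma,t)$.

   If $\sigma$ is terminal, then $B<p$ and the new constraint applies. Otherwise, if $t=h+1$, the goal constraint applies. In the remaining case, (5) shows that it suffices to exclude $\Gamma=N(\sigma,t,p,B)\cup\{occ(a,t,p)\}$ for each applicable $a$.

   If $a$ is non-sensing, Lemma 2 propagates $\Gamma$ to $N(\sigma_1,t+1,p,B)$, which is already excluded.

   Suppose $a$ senses $g_1,\dots,g_m$, and put $\omega_j=\omega(\sigma_j,t+1)$. For $j=m,\dots,1$, we exclude $\Gamma\cup\{br(g_j,t,p,p')\}$ for every $p'$ with
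   $$B-p'+1<\omega_j+\dots+\omega_m.\tag{10}$$
   For $j=m$, propagation gives the excluded set $N(\sigma_m,t+1,p',B)$. For $j<m$, add the assumption $br(g_{j+1},t,p,p'')$.

   - If $p''\ge p'+\omega_j$, then (10) holds for $j+1$ and $p''$, so this case is already excluded.
   - Otherwise, propagation gives $N(\sigma_j,t+1,p',p''-1)$, which is excluded by induction.

   Thus every $p''$ is excluded, contradicting (6). For $j=1$, inequality (10) holds for all $p'\ge p$, so (6) excludes $\Gamma$ itself.

   We have excluded $O(Rnhw^4)$ sets, each with $(nhw)^{O(1)}$ resolution steps. If $w<W$, one of them is $N(\delta_1,1,1,w)$, which propagation derives without assumptions. □
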